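# Subspace Learning from Few Distinct Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The principal subspace of $n$ vectors in $\mathbb R^d$ can be learned from two linear measurements per vector if each vector gets its own random projection. It cannot be learned if all vectors share one. We determine how many distinct projections are needed. With $2m$ measurements per vector, squared norms at most $\mu$, eigengap $\gamma$ and target error $\epsilon$, the answer over a broad range of parameters is
$$\Theta\left(\frac dm+\frac{d\mu}{m^2\gamma\epsilon}\right).$$
For constant $m$, this means that $\Theta(\sqrt{nd})$ projections are necessary and sufficient to match the guarantee known for $n$ independent ones. The lower bound holds for every design and every estimator, and comes from a self-similar random covariance matrix. It also shows that the Nyström sketch has optimal size among all real-valued linear sketches of positive semidefinite matrices.

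## 1 Introduction

Principal component analysis summarizes vectors $x_1,\dots,x_n\in\mathbb R^d$ by the leading eigenvectors of their covariance matrix. When acquisition is expensive, only a few linear measurements of each vector are available. Krishnamurthy, Azizyan and Singh [14] showed that two measurements per vector suffice. Their algorithm draws a new random projection for every vector, so that the compression errors average out. In later work they sharpened the rates and proved that a single shared projection is inconsistent [1].

Between these extremes, one can keep a library of $L$ projections and use each on many vectors. This is done in compressive-projection PCA [9] and in quadratic covariance sketching [4]. For arbitrary covariance matrices of bounded trace, the recovery guarantees of [2, 4] give error of order $\sqrt{d/L}$. Independent projections give $\sqrt{d/n}$, up to a logarithm. These bounds suggest that any substantial reuse costs accuracy.

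We show that the true cost of a finite library is $d/L$. With a constant number of measurements per vector, our algorithm has error of order $\sqrt{d/n}+d/L$, and no design or estimator improves the second term. The $n$ projections of [14] can therefore be reduced to order $\sqrt{nd}$, and no further.

The difficulty in the lower bound is that reuse removes the noise. A projection applied to many vectors reveals part of the covariance almost exactly, and one exact real number can identify any member of a finite packing. We build a random covariance matrix that contains a slightly shrunken copy of itself. The shrinkage factor then bounds the information in any linear measurement, whatever its precision.

The number of distinct projections matters in both applications proposed in [14]. An instrument recording a time series must store or calibrate each sensing pattern it uses. In a sensor network, the fusion center must hold each operator, after which a sensor needs to send only an index and its measurements.

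## 2 Results

Let $\Sigma=\frac1n\sum_t x_tx_t^T$, and let $\Pi$ project onto its top $k$ eigenvectors. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The letters $c,C$ denote positive universal constants.

We consider two classes of data sets, both with eigengap $\lambda_k(\Sigma)-\lambda_{k+1}(\Sigma)\ge\gamma$:

- $\mathcal X_\infty$, the class of [14], requires $\max_t\|x_t\|^2\le\mu$.
- $\mathcal X_4$ requires only $\frac1n\sum_t\|x_t\|^4\le\mu^2$. This fourth moment appears in the bounds of [1].

Thus $\mathcal X_\infty\subset\mathcal X_4$, and $\operatorname{tr}\Sigma\le\mu$ in both classes.

A **scheme with $L$ projections** draws a random seed, independent of the data. The seed determines orthogonal projections $\Phi_1,\dots,\Phi_L$ of rank at most $2m$, with any joint distribution. For $t=1,\dots,n$, the scheme observes $\Phi_{\ell_t}x_t$, where $\ell_t$ may depend on the seed and on earlier observations. It then outputs a rank-$k$ orthogonal projection $\hat\Pi$. The pair of rank-$m$ projections that [14] applies to a column counts as one projection here.

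A scheme is **$\epsilon$-accurate** if, for each data set in the class, $\|\hat\Pi-\Pi\|\le\epsilon$ with probability at least $2/3$. Let $L^*$ be the smallest $L$ for which such a scheme exists.

Our algorithm applies the two-projection estimator of [14] to the residual of the current estimate, so the error caused by reuse shrinks with the residual. Correcting a residual with fresh batches is in the spirit of Gross's golfing scheme [11], and discarding large terms is familiar from phase retrieval [3]. All measurements are chosen before any data are seen.

> **Algorithm 1: Compressive Subspace Learning with Reuse**
>
> **Input:** $m$, $k$ and an accuracy parameter $\kappa\ge1$. The data are scaled so that $\mu=1$, and $C_0,\beta\ge1$ are universal constants. All groups of columns are disjoint segments of one uniformly random ordering.
>
> 1. From $\lceil d\kappa^2/m\rceil$ columns and $\lceil d/m\rceil$ projections, compute the warm start $\tilde\Sigma_0$ of Appendix B. If $\kappa\le m$, output its top $k$ eigenvectors.
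> 2. Let $\mathcal K=\{S\succeq0:\operatorname{tr}S\le1,\ \|S-\tilde\Sigma_0\|\le C_0/m\}$ and pick $\hat\Sigma_0\in\mathcal K$. If $\mathcal K$ is empty, output anything.
> 3. Put $\kappa_j=2^jm$. For $j=1,\dots,J=\lceil\log_2(\kappa/m)\rceil$:
>    - Take $L_j=\lceil\beta^2d\kappa_j/m^2\rceil$ new groups of $m\kappa_j$ columns each.
>    - For group $\ell$, draw $A_\ell,B_\ell\in\mathbb R^{d\times m}$ with independent $N(0,1/m)$ entries. Project the group onto the span of their columns, and compute
>    $$W_\ell=\frac1{m\kappa_j}\sum_{t\in\text{group }\ell}(A_\ell^Tx_t)(B_\ell^Tx_t)^T-A_\ell^T\hat\Sigma_{j-1}B_\ell .$$
>    - Let $\hat\Sigma_j$ be a point of $\mathcal K$ closest in spectral norm to
>    $$\tilde\Sigma_j=\hat\Sigma_{j-1}+\frac1{L_j}\sum_\ell A_\ell W_\ell B_\ell^T\,\mathbf 1\{\|W_\ell\|\le\beta/m\}.$$
>
> **Output:** the span of the top $k$ eigenvectors of $\hat\Sigma_J$.

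Each closest-point step is a semidefinite program. Our main result says that this algorithm uses the optimal number of projections.

**Theorem 1.** *There are constants $c,C>0$ such that the following holds. Let $r=\mu/(\gamma\epsilon)$, and suppose that*
$$1\le m\le d,\qquad \epsilon\le c,\qquad k\gamma\le c\mu,\qquad r\le cd,\qquad n\ge C\,dr^2/m .$$
*Then for the class $\mathcal X_4$,*
$$c\left(\frac dm+\frac{dr}{m^2}\right)\le L^*\le C\left(\frac dm+\frac{dr}{m^2}\right).\tag{1}$$
*For $\mathcal X_\infty$, the upper bound holds as well, and the lower bound holds whenever $n\le d\,e^{cr}$.*

We discuss the theorem before proving it.

The guarantee of [14] needs $n\gtrsim(dr^2/m)\log d$ columns, so Algorithm 1 needs no additional data. Taking $n\asymp dr^2/m$ in (1) shows that
$$\text{error }\ \epsilon\asymp\frac\mu\gamma\sqrt{\frac d{nm}}\qquad\text{requires exactly}\qquad L^*\asymp\frac dm+\sqrt{\frac{nd}{m^3}} .$$
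This holds for both classes, since such an $n$ is below $de^{cr}$. We do not prove the second term of the lower bound for $\mathcal X_\infty$ beyond that exponential sample size.

The conditions on $k$ and $r$ are needed up to constants. The classes are empty if $k\gamma>\mu$. Also, $O(d^2/m^2)$ pairs of coordinate blocks reveal all of $\Sigma$ as $n\to\infty$, so (1) cannot persist for $r\gg d$.

The closest earlier upper bound is that of Chen, Chi and Goldsmith [4, Theorem 1]. From $L\gtrsim dq$ exact values $a_\ell^T\Sigma a_\ell$, they obtain Frobenius error $C\|\Sigma-\Sigma_q\|_*/\sqrt q$, where $\Sigma_q$ is the best rank-$q$ approximation. On our classes this calls for $L\asymp dr^2$, compared with $dr$ in (1). Their guarantee holds for all $\Sigma$ simultaneously, and the extra factor of $r$ is the price of that uniformity.

**Proposition 2.** *Under the assumptions of Theorem 1, an $\epsilon$-accurate scheme for $\mathcal X_4$ whose projections $\Phi_1,\dots,\Phi_L$ are deterministic has $L\ge c\,d\min\{r^2,d\}/m^2$.*

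The proof, in Appendix C, adapts a standard kernel argument for Gelfand widths (see [13]). For constant $m$ and $n\asymp dr^2\le d^2$, a deterministic library thus needs $\Omega(n)$ projections, while a random one needs $\Theta(\sqrt{nd})$.

Our lower bound also applies to sketches with unrestricted linear access to the covariance.

**Theorem 3.** *Let $d\ge6400$ and $\eta\le1/16$. Let $\mathcal A$ be a random linear map from symmetric $d\times d$ matrices to $\mathbb R^N$. Suppose that for each $S\succeq0$ of trace one, an estimator given $\mathcal A$ and the exact value $\mathcal A(S)$ achieves $\|\hat S-S\|\le\eta$ with probability at least $2/3$. Then*
$$N\ge c\,d\min\{1/\eta,\ d\}.$$

The sketch $S\Omega$, with $\Omega$ a Gaussian matrix of $O(1/\eta)$ columns, matches this bound [12, 17]. Computing it directly takes $O(1/\eta)$ measurements of every vector. It can instead be estimated block by block, which already gives the upper bound in (1) as $n\to\infty$. What Algorithm 1 adds is the sample size $O(dr^2/m)$.

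A lower bound of $\Omega(d/\eta)$ *bits* is known for covariance sketches [10], but it does not directly constrain exact real measurements. Lower bounds for real-valued matrix sketches, such as [15, 16], hide the signal in a matrix with independent Gaussian entries. Positivity and the trace bound force such noise to have spectral norm $O(1/d)$, so we use a different construction.

**Proof of Theorems 1 and 3.** We use three standard facts.

- *Davis–Kahan* [6]. The top-$k$ eigenprojections of symmetric matrices $S,S'$ differ in norm by at most $2\|S-S'\|/(\lambda_k(S)-\lambda_{k+1}(S))$.
- *Fano.* If an event has probability at least $a$ under the joint law of $(U,V)$ and at most $b$ under the product of the marginals, then $I(U;V)\ge a\log(1/b)-\log2$.
- *Nets* [18, Chapter 4]. The unit sphere of $\mathbb R^d$ has a subset of at most $9^d$ points such that $\|M\|\le2\max u^TMv$ for every $M$, with $u,v$ ranging over the subset. For $M\succeq0$ one may take $u=v$.

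*A self-similar covariance.* Let $E_1,E_2$ be orthogonal coordinate subspaces of dimension $p$, and let $Q$ project onto $E_2$. For $j\ge0$, draw $u_j\in E_1$ and $v_j\in E_2$ with independent uniform coordinates $\pm p^{-1/2}$. Given $s$, define
$$w_j=\frac{u_j+v_j}{\sqrt2},\qquad \rho=1-\frac1s,\qquad \pi_j=\frac{\rho^j}s,\qquad R=\sum_{j\ge0}\pi_jw_jw_j^T .$$
Then $R\succeq0$, $\operatorname{tr}R=1$ and $\sum_j\pi_j^2\le1/s$.

**Lemma 4.** *Let $2\le s\le p/1600$.*

*(a) Every fixed linear map $\mathcal A$ into $\mathbb R^N$ satisfies $I(v_0;u_0,\mathcal A(R))\le2N/s$.*

*(b) If a random vector $\hat y$ satisfies $\|\hat y-QRu_0\|\le1/(8s)$ with probability at least $0.6$, then $I(v_0;\hat y)\ge p/8$.*

*(c) $\mathbb P(\|R\|>24/s)\le e^{-p}$.*

*Proof.* (a) Put $Y=\mathcal A(R)$. Splitting off the first term gives
$$Y=\tfrac1s\mathcal A(w_0w_0^T)+\rho Y',$$
where $Y'$ has the law of $Y$ and is independent of $w_0$. Let $Z\sim N(0,I_N)$ be independent of everything else, and let $t>0$. Since $Y$ is bounded, the differential entropies below are finite. Reducing independent Gaussian noise cannot increase entropy, so
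$$\begin{aligned}I(w_0;Y+tZ)&=h(Y+tZ)-h(\rho Y'+tZ)\\&\le h(Y+tZ)-h(\rho Y'+\rho tZ)=N\log(1/\rho)\le2N/s .\end{aligned}$$
Mutual information is lower semicontinuous under weak convergence, so letting $t\to0$ gives $I(w_0;Y)\le2N/s$. Finally, $I(v_0;u_0,Y)=I(v_0;Y\mid u_0)\le I(w_0;Y)$.

(b) We have
$$2sQRu_0-v_0=s\sum_{j\ge1}\pi_j\langle u_j,u_0\rangle v_j .$$
The terms are uncorrelated, so the expected squared norm is at most $s/p\le1/1600$. The norm is therefore at most $1/4$ with probability at least $0.99$. Hence $\|2s\hat y-v_0\|\le1/2$ with probability at least $1/2$.

For a fixed vector $y$, the event $\|y-v_0\|\le1/2$ forces $\langle v_0,y/\|y\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality, this has probability at most $e^{-3p/8}$. Fano's inequality gives $I(v_0;\hat y)\ge3p/16-\log2\ge p/8$.

(c) For a unit vector $a\in E_1\oplus E_2$, the variable $\langle a,w_j\rangle$ is sub-Gaussian with variance proxy $1/(2p)$. Thus, for $0\le\theta\le p/2$,
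$$\mathbb Ee^{\theta\langle a,w_j\rangle^2}\le(1-\theta/p)^{-1/2}\le e^{\theta/p}.$$
Taking $\theta=\pi_jps/2$ and multiplying over $j$ gives $\mathbb E\exp(\frac{ps}2a^TRa)\le e^{s/2}$. A union bound over a net gives $\mathbb P(\|R\|>24/s)\le9^{2p}e^{s/2-6p}\le e^{-p}$. ∎

*Linear sketches.* To prove Theorem 3, take $p=\lfloor d/2\rfloor$ and $s=\min\{1/(8\eta),p/1600\}$. Sketch $S=R$ and set $\hat y=Q\hat Su_0$. Apply part (b), and apply part (a) conditionally on $\mathcal A$. This gives $p/8\le2N/s$, as required.

*From the covariance to its principal subspace.* The matrix $R$ need not have a useful eigengap. We add a spike along $u_0$, which $R$ tilts in the direction of $Ru_0$. The next lemma quantifies the tilt.

**Lemma 5.** *Let $P$ be a rank-$k$ orthogonal projection, and let $\Sigma=2\gamma P+H$ with $\|H\|\le\gamma/2$. Then $\Sigma$ has eigengap at least $\gamma$. With $P^\perp=I-P$,*
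$$\|2\gamma P^\perp\Pi P-P^\perp HP\|\le2\|H\|^2/\gamma .$$

*Proof.* Weyl's inequality gives the gap. Multiplying $\Sigma\Pi=\Pi\Sigma$ by $P^\perp$ on the left and $P$ on the right gives
$$2\gamma P^\perp\Pi P-P^\perp HP=P^\perp H(\Pi-P)P-P^\perp(\Pi-P)HP .$$
By Davis–Kahan, $\|\Pi-P\|\le\|H\|/\gamma$. ∎

*The lower bound $dr/m^2$.* Fix an $\epsilon$-accurate scheme. The assumptions give $r\ge c^{-2}$ and $k\le cd$, and we take $c$ small enough for each inequality below. Let $E_0=\operatorname{span}(e_1,\dots,e_{k-1})$. Construct $R$ in $E_0^\perp$ with
$$p=\lfloor(d-k+1)/2\rfloor\ge d/4,\qquad s=r/512 .$$
Lemma 4 applies. Let $P$ project onto $E_0\oplus\operatorname{span}(u_0)$. Given $\mathbf w=(w_j)_{j\ge0}$, draw the columns independently as
$$x=\sqrt{2\gamma}\Big(\sum_{i<k}\xi_ie_i+\xi_ku_0\Big)+\frac{\sqrt\mu}4z,$$
where the $\xi_i$ are independent random signs. The law of $z$ depends on the class.

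For $\mathcal X_4$, let $z\sim N(0,R)$. Then $\mathbb E\|z\|^4\le3$, so $\mathbb E\|x\|^4\le\mu^2/50$. The fourth-moment condition holds with probability at least $0.98$.

For $\mathcal X_\infty$, condition this Gaussian on $\|z\|\le3$, so that $\|x\|^2\le\mu$ always. Let $\delta(R)$ be the Gaussian mass removed. Markov's inequality gives $\delta(R)\le1/9$. When $\|R\|\le24/s$, Gaussian concentration gives $\delta(R)\le e^{-s/12}$. The covariance $\bar R$ after conditioning satisfies
$$\|\bar R-R\|=\frac{\big\|\delta R-\mathbb E_{z\sim N(0,R)}[zz^T\mathbf 1\{\|z\|>3\}]\big\|}{1-\delta}\le2\sqrt\delta\,\|R\|,$$
by Cauchy–Schwarz in each direction. So $\frac\mu{16}\|\bar R-R\|\le\gamma\epsilon/2$ when $\|R\|\le24/s$.

In both cases, $\mathbb E\|\Sigma-\mathbb E[\Sigma\mid\mathbf w]\|_F^2\le\mu^2/n$. Since $n\ge Cr^2$, this deviation is at most $\gamma\epsilon/2$ with probability at least $0.99$. Together with Lemma 4(c), this shows that with probability at least $0.96$ the norm condition of the class holds and
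$$\Sigma=2\gamma P+H,\qquad \Big\|H-\frac\mu{16}R\Big\|\le\gamma\epsilon,\qquad \|H\|\le769\,\gamma\epsilon .$$
On this event Lemma 5 applies. The data belong to the class, and $2\|H\|^2/\gamma\le\gamma\epsilon$. If the scheme also succeeds, then
$$\Big\|2\gamma Q\hat\Pi u_0-\frac\mu{16}QRu_0\Big\|\le2\gamma\epsilon+\gamma\epsilon+\gamma\epsilon .$$
Thus $\hat y=(32\gamma/\mu)Q\hat\Pi u_0$ is within $64/r=1/(8s)$ of $QRu_0$ with probability at least $0.64$. By Lemma 4(b),
$$I(v_0;\hat y)\ge p/8.\tag{2}$$

We now bound this information from above. Fix the seed, let $O$ denote all the observations, and put $Y=(\Phi_\ell R\Phi_\ell)_{\ell\le L}$. This is a linear image of $R$ of dimension $N\le Lm(2m+1)\le3Lm^2$.

For Gaussian $z$, the law of $\Phi_\ell x$ given $\mathbf w$ depends only on $(u_0,Y)$. Each column is conditionally independent of the earlier ones and is measured once. So the law of $O$ given $\mathbf w$ also depends only on $(u_0,Y)$, even when the indices $\ell_t$ are adaptive. Call this law $\Gamma_{u_0,Y}$. For $\mathcal X_4$, it follows that $I(v_0;O\mid u_0,Y)=0$.

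For $\mathcal X_\infty$, the conditioned law of $z$ has divergence $\log\frac1{1-\delta(R)}\le2\delta(R)$ from the Gaussian. By data processing and Lemma 4(c),
$$I(v_0;O\mid u_0,Y)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(O\mid\mathbf w)\,\big\|\,\Gamma_{u_0,Y}\big)\le2n\,\mathbb E\delta(R)\le4ne^{-s/12}.$$
This is at most $p/16$ when $n\le de^{cr}$.

In both cases, the chain rule and Lemma 4(a) give $I(v_0;u_0,O)\le2N/s+p/16$ for every seed. The seed is independent of $v_0$, and $\hat y$ is a function of the seed, $u_0$ and $O$. Comparing with (2) gives $N\ge ps/32$, and so $L\ge c\,dr/m^2$.

*The lower bound $d/m$.* Suppose that $2mL\le d/8$. Draw $u$ uniformly from the unit sphere of $E_0^\perp$, and let the columns cycle through $\sqrt\mu\,e_1,\dots,\sqrt\mu\,e_{k-1},\sqrt\mu\,u$. The eigengap is at least $\mu/(2k)\ge\gamma$, so the data lie in $\mathcal X_\infty$.

Given the seed, the observations depend only on the projection of $u$ onto a subspace $V\subset E_0^\perp$ of dimension at most $d/8$. Given that projection, the remaining component of $u$ is rotationally symmetric. Since $k\le d/8$,
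$$\mathbb E\,u^T\hat\Pi u\le\frac{\dim V}{d-k+1}+\frac k{d-k+1-\dim V}\le\frac17+\frac16<\frac13 .$$
An $\epsilon$-accurate scheme has $\mathbb E\,u^T\hat\Pi u\ge\frac23(1-\epsilon)\ge\frac13$, a contradiction. Hence $L>d/(16m)$.

*The upper bound.* Scale so that $\mu=1$. For data in $\mathcal X_4$, the covariance $S$ of a uniformly random set of $g$ columns satisfies
$$\mathbb E\|S-\Sigma\|_F^2\le1/g.\tag{3}$$
We also need two estimates, proved in Appendices A and B.

**Lemma 6.** *Fix $d\times d$ matrices $M_1,\dots,M_L$ and $\tau>0$. Let $A_\ell,B_\ell\in\mathbb R^{d\times m}$ have independent $N(0,1/m)$ entries. Put $W_\ell=A_\ell^TM_\ell B_\ell$, $\sigma_\ell=\|M_\ell\|+\|M_\ell\|_F/\sqrt m$ and $\bar\sigma^2=\frac1L\sum_\ell\sigma_\ell^2$. Then*
$$\mathbb E\Big\|\frac1L\sum_\ell\big(A_\ell W_\ell B_\ell^T\mathbf 1\{\|W_\ell\|\le\tau\}-M_\ell\big)\Big\|\le C\Big(\frac{\bar\sigma^2}\tau+\frac{\tau d}{Lm}\Big).$$

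**Lemma 7.** *The warm start satisfies $\mathbb E\|\tilde\Sigma_0-\Sigma\|\le C(1/m+1/\kappa)$.*

Choose $C_0$ so that the event $\mathcal E=\{\|\tilde\Sigma_0-\Sigma\|\le C_0/\min(m,\kappa)\}$ has probability at least $0.9$. Suppose that $\kappa>m$, so that $\Sigma\in\mathcal K$ on $\mathcal E$. Put $\Delta_j=\mathbb E[\|\hat\Sigma_j-\Sigma\|\mathbf 1_{\mathcal E}]$. Then $\Delta_0\le2C_0/\kappa_0$.

In round $j$, let $S_\ell$ be the covariance of group $\ell$, and let $D=\Sigma-\hat\Sigma_{j-1}$. The algorithm computes $W_\ell=A_\ell^TM_\ell B_\ell$ with $M_\ell=D+(S_\ell-\Sigma)$. On $\mathcal E$,
$$\|D\|^2\le2C_0\|D\|/m,\qquad \|D\|_F^2\le\|D\|_*\|D\|\le2\|D\| .$$
Together with (3), these give $\mathbb E[\bar\sigma^2\mathbf 1_{\mathcal E}]\le\frac Cm(\Delta_{j-1}+1/\kappa_j)$.

The error $\tilde\Sigma_j-\Sigma$ is the average in Lemma 6 plus $\frac1{L_j}\sum_\ell S_\ell-\Sigma$. By (3), the second part has expected norm at most $(L_jm\kappa_j)^{-1/2}\le1/(\beta\kappa_j)$. For the first part, apply Lemma 6 with $\tau=\beta/m$, conditionally on the ordering and on all earlier rounds. On $\mathcal E$, moving to the closest point of $\mathcal K$ at most doubles the error. Hence
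$$\Delta_j\le\frac C\beta\Big(\Delta_{j-1}+\frac1{\kappa_j}\Big),$$
where $C$ does not depend on $\beta$. Taking $\beta\ge4C$ gives $\Delta_j\le2C_0/\kappa_j$ by induction.

By Markov's inequality, the final covariance estimate is within $10C_0/\kappa$ of $\Sigma$ with probability at least $0.7$. When $\kappa\le m$, the same holds by the choice of $C_0$. With $\kappa=20C_0r$ this error is $\gamma\epsilon/2$, and Davis–Kahan gives $\|\hat\Pi-\Pi\|\le\epsilon$.

The costs of the rounds grow geometrically and $\kappa_J\le2\kappa$. So the algorithm uses $O(dr^2/m)$ columns and $O(d/m+dr/m^2)$ projections. Any remaining columns are ignored. ∎

## 3 Conclusion

Learning a subspace from extremely compressed measurements requires varying the projection, and we have found how much variation is needed. With a constant number of measurements per column, order $\sqrt{nd}$ random projections reproduce the guarantee for $n$ independent ones, and no library of smaller order does. The underlying obstruction applies to every linear sketch of the covariance, even in exact arithmetic.

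Our results have two limits. For strictly bounded columns, the lower bound is proved only for $n\le de^{cr}$, because truncating the Gaussian leaks a little information from each column. Also, the schemes we study may assign projections adaptively but must choose the library in advance. We have not determined the tradeoff when the library can be redesigned a few times, which in a sensor network corresponds to a few rounds of synchronization.

## References

1. M. Azizyan, A. Krishnamurthy, A. Singh. Extreme compressive sampling for covariance estimation. *IEEE Trans. Inf. Theory*, 2018.
2. T. T. Cai, A. Zhang. ROP: Matrix recovery via rank-one projections. *Ann. Statist.*, 2015.
3. Y. Chen, E. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. *Comm. Pure Appl. Math.*, 2017.
4. Y. Chen, Y. Chi, A. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inf. Theory*, 2015.
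5. K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.
6. C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.
7. K. Do Ba, P. Indyk, E. Price, D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.
8. D.-J. Feng, H. Hu. Dimension theory of iterated function systems. *Comm. Pure Appl. Math.*, 2009.
9. J. Fowler. Compressive-projection principal component analysis. *IEEE Trans. Image Process.*, 2009.
10. M. Ghashami, E. Liberty, J. Phillips, D. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.
11. D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.
12. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
13. A. Hinrichs, J. Prochno, J. Vybíral. Gelfand numbers of embeddings of Schatten classes. *Math. Ann.*, 2021.
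14. A. Krishnamurthy, M. Azizyan, A. Singh. Subspace learning from extremely compressed measurements. arXiv:1404.0751, 2014.
15. Y. Li, D. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *APPROX/RANDOM*, 2016.
16. W. Swartworth, D. Woodruff. Optimal eigenvalue approximation via sketching. *STOC*, 2023.
17. J. Tropp, A. Yurtsever, M. Udell, V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. *NeurIPS*, 2017.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Acknowledgements

Lemma 4 draws on two earlier ideas. Superposing signals at geometrically decreasing scales is a device from the sparse recovery lower bounds of Do Ba, Indyk, Price and Woodruff [7]. The relation between contraction ratio and entropy in part (a) is familiar from the dimension theory of self-similar measures [8].

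## A Bounding the Truncated Sum

We prove Lemma 6. For a standard Gaussian matrix $G$ and fixed matrices $S,T$, [12, Proposition 10.1] states that
$$\mathbb E\|SGT\|\le\|S\|\|T\|_F+\|S\|_F\|T\|.\tag{4}$$
Write $|\cdot|_q$ for the $L_q$ norm of a random variable. Drop the index $\ell$, fix unit vectors $u,v$, and put
$$\zeta=u^T(AWB^T-M)v,\qquad \chi=\mathbf 1\{\|W\|\le\tau\},\qquad V=\sigma^2/m .$$
Note that $\mathbb E\zeta=0$.

*Low moments.* By (4) and Gaussian concentration,
$$\big|\,\|MB\|\,\big|_q\le C\sigma(1+\sqrt{q/m}),\qquad \big|\,\|B^Tv\|\,\big|_q\le C(1+\sqrt{q/m}).\tag{5}$$
For fixed vectors $a,b$, the variable $a^T(AA^T-I)b$ is an average of $m$ independent centered sub-exponential variables. By Bernstein's inequality, its $L_q$ norm is at most $C\|a\|\|b\|\sqrt{q/m}$ for $2\le q\le4m$. Now write
$$\zeta=u^T(AA^T-I)MBB^Tv+u^TM(BB^T-I)v .$$
Conditioning on $B$ in the first term, and using (5) with Cauchy–Schwarz, gives
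$$|\zeta|_q\le C\sqrt{qV}\qquad(2\le q\le4m).\tag{6}$$

*Bias.* The matrix $MB$ has rank at most $m$, so $\|MB\|_F\le\sqrt m\|MB\|$. Applying the first bound of (5) to $(MB)^TA$ given $B$, and then to $MB$, gives $\mathbb E\|W\|^2\le C\sigma^2$. Hence $\mathbb P(\chi=0)\le\mathbb P(\chi=0)^{1/2}\le C\sigma/\tau$. It follows that
$$\mathbb E\|M(1-\chi)\|\le C\sigma^2/\tau,\qquad |\mathbb E\zeta\chi|=|\mathbb E\zeta(1-\chi)|\le C\sigma^2/\tau.\tag{7}$$

*High moments.* Let $F=\tau\|A^Tu\|\|B^Tv\|$. Then $|\zeta\chi|\le F+\sigma$, so
$$|\zeta\chi|^q\le(2\sigma)^q+\zeta^2(2F)^{q-2}.$$
For $q>4m$ we have $(2\sigma)^2\le qV$, and (5) gives $|F|_{2q}\le Cq\tau/m$. Apply Cauchy–Schwarz to the last term, using $|\zeta|_4^2\le CV$. Combined with (6), this shows that for every $q\ge2$,
$$\mathbb E|\zeta\chi|^q\le(CqV)^{q/2}+CV(Cq\tau/m)^{q-2}.$$

*Summation.* Take $\theta=cm/\tau$ with $c$ small, and expand $\mathbb Ee^{\theta\zeta\chi}$ in a power series. By $q!\ge(q/e)^q$, the first moment terms contribute at most $e^{C\theta^2V}-1$ in total over $q\ge2$. The second terms are dominated by a geometric series with sum at most $C\theta^2V$. Using (7) and $\theta^2V=c\theta\sigma^2/\tau$, we obtain
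$$\mathbb Ee^{\theta\zeta\chi}\le\exp(C\theta\sigma^2/\tau).$$
Independence over $\ell$, and Jensen's inequality over the at most $9^{2d}$ pairs $(u,v)$ from a net, now give
$$\mathbb E\Big\|\sum_\ell(A_\ell W_\ell B_\ell^T-M_\ell)\chi_\ell\Big\|\le\frac{4d\log9}\theta+\frac C\tau\sum_\ell\sigma_\ell^2 .$$
Add the first bound in (7) for each $\ell$, and divide by $L$. ∎

## B Bounding the Warm Start

We define $\tilde\Sigma_0$ and prove Lemma 7. The reconstruction is the two-sketch method of randomized linear algebra [5, 12], applied to a subsampled covariance. If $m<40$, set $\tilde\Sigma_0=0$, which has error at most $1\le40/m$.

Otherwise let $b=\lfloor m/20\rfloor\ge2$. Draw standard Gaussian matrices $\Omega\in\mathbb R^{d\times4b}$ and $\Psi\in\mathbb R^{d\times16b}$. Split the coordinates into $K=\lceil d/m\rceil$ blocks of size at most $m$, with projections $P_1,\dots,P_K$. The $i$th library member projects onto the span of block $i$ and the columns of $\Omega$ and $\Psi$. Its rank is at most $2m$.

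Give each of the $n_0=\lceil d\kappa^2/m\rceil$ columns an independent uniform index $i_t\in[K]$, and put
$$T=\frac K{n_0}\sum_tP_{i_t}x_tx_t^T,\qquad \nu=\|T-\Sigma\|_F .$$
The observations determine $T\Omega$ and $T\Psi$, and $T$ is independent of $(\Omega,\Psi)$. The random indices contribute at most $(K-1)/n_0$ to $\mathbb E\nu^2$, and the choice of columns contributes at most $1/n_0$ by (3). Hence $\mathbb E\nu^2\le2/\kappa^2$.

Let $\hat U$ have $4b$ orthonormal columns whose span contains the range of $T\Omega$. Define $\tilde\Sigma_0$ as the symmetric part of $T\Psi(\hat U^T\Psi)^+\hat U^T$.

For the analysis, condition on $T$. Let $U$ be a fixed matrix with $j\ge2$ orthonormal columns, let $G\in\mathbb R^{d\times4j}$ be standard Gaussian, and put $T_\perp=T(I-UU^T)$. Then
$$TG(U^TG)^+U^T-T=T_\perp G(U^TG)^+U^T-T_\perp,$$
and $T_\perp G$ is independent of $U^TG$. By [12, Proposition 10.2],
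$$\mathbb E\|(U^TG)^+\|_F\le\sqrt{\frac j{3j-1}},\qquad \mathbb E\|(U^TG)^+\|\le\frac{2e}{3\sqrt j}.$$
Since $\|\Sigma\|_*\le1$, we also have $\|T_\perp\|_F\le\nu+(\|T_\perp\|+\nu)^{1/2}$. So (4) gives
$$\mathbb E\|TG(U^TG)^+U^T-T\|\le C\big(\|T_\perp\|+\nu+1/j\big).\tag{8}$$

First apply (8) with $G=\Omega$ and with $U$ the top $b$ eigenvectors of $\Sigma$, for which $\|T_\perp\|\le\nu+1/b$. The approximating matrix has its range in the span of $\hat U$. By the symmetry of $\Sigma$,
$$\mathbb E\|\Sigma(I-\hat U\hat U^T)\|=\mathbb E\|(I-\hat U\hat U^T)\Sigma\|\le C(\nu+1/b).$$
Next apply (8) with $G=\Psi$ and $U=\hat U$, conditionally on $\Omega$. This gives $\mathbb E\|\tilde\Sigma_0-\Sigma\|\le C(\nu+1/b)$. Averaging over $T$ proves the lemma. ∎

## C Bounding Deterministic Libraries

We prove Proposition 2. Let $\mathcal V$ be the span of all matrices $\Phi_\ell M\Phi_\ell$ with $M$ symmetric, and let $N=\dim\mathcal V\le3Lm^2$. Suppose that $N\le c'd\min\{r^2,d\}$ for a small constant $c'$.

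The matrices $e_ie_j^T+e_je_i^T$ with $k\le i<j\le d$ are mutually orthogonal, and there are at least $d^2/8$ of them. So one of them, $F$, has a projection $G$ onto $\mathcal V$ with $\|G\|_F\le4\sqrt N/d$. Then $\|G\|\le1/4$ and $\|G\|_*\le4\sqrt{c'}\,r$.

Write $G=G_+-G_-$ for the positive and negative parts. Let $P$ project onto $\operatorname{span}(e_1,\dots,e_{k-1},e_i)$, let $t=20\gamma\epsilon$, and define
$$S=2\gamma P+t(e_je_j^T+G_+),\qquad S'=2\gamma P+t(e_je_j^T+F+G_-).$$
Both matrices are positive semidefinite with trace at most $\mu/20$. Their difference $t(F-G)$ is orthogonal to $\mathcal V$. Columns drawn independently from $N(0,S)$ or from $N(0,S')$ therefore produce observations with the same law.

Under either distribution, with probability at least $0.98$, the fourth-moment condition holds and $\Sigma$ is within $\gamma\epsilon$ of its mean. Lemma 5 then applies with $\|H\|\le3t$. So with probability greater than $1/2$, the number $2\gamma\hat\Pi_{ji}$ is within $4\gamma\epsilon$ of the $(j,i)$ entry of the population covariance. But $|S'_{ji}-S_{ji}|\ge3t/4=15\gamma\epsilon$. We have found two disjoint events, each of probability greater than $1/2$ under the same law, which is a contradiction. ∎
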